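# SIGNED BALANCING WEIGHTS AND THE MINIMAX ERROR OF CONFORMAL CALIBRATION UNDER COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel balancing calibrates prediction sets under covariate shift without estimating a density ratio. Suppose that the ratio is bounded, scores have no ties, and conditional score probabilities lie within $\varepsilon$ of a kernel ball of radius $B$. With $n$ source observations and at least $n$ target covariates, existing bounds on coverage error have order $\varepsilon+B/\sqrt n$. We determine how far this can be improved when $B$ grows at least as a positive power of $n$. For every kernel bounded by one, we construct signed, response-free weights with expected error $O(\varepsilon+B/\sqrt{n\log n})$. In the worst case over kernels, no rule that outputs a single threshold does better, even if it uses responses. Normalized nonnegative response-free weights cannot improve on the existing rate. For conditional score probabilities with Hölder smoothness $\beta<d/2$ on $[0,1]^d$ and an unrestricted source law, the minimax error has exact order $(n\log n)^{-\beta/d}$. The construction estimates a polynomial of the population kernel operator while screening out covariates whose influence would prevent concentration.

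## 1 INTRODUCTION

Split conformal prediction turns calibration scores into a threshold for future predictions (Vovk et al., 2005). Under covariate shift the scores must be reweighted, and the appropriate weights involve a density ratio that is usually unknown (Tibshirani et al., 2019). Kernel balancing chooses weights that match source and target mean embeddings (Huang et al., 2007).

Anonymous (2027), building on Laghuvarapu et al. (2026), bounds the resulting error in the target score distribution. The bound charges for approximation error $\varepsilon$, for weight concentration, and for imbalance and target sampling, each multiplied by a function-norm bound $B$. With a bounded ratio and comparable sample sizes, it has order $\varepsilon+B/\sqrt n$. The spectral analysis in that paper shows that fine-scale score patterns make $B$ large. We ask whether $B/\sqrt n$ is then a limit of the problem or only of the method.

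A better bound on achieved imbalance cannot settle this. If the target is uniform on $4n$ orthonormal features, every linear combination of $n$ of them is at distance at least $\sqrt{3/(16n)}$ from the target embedding. However, calibration tests the imbalance only against the conditional score probabilities, which are fixed before the data are drawn. A large imbalance is harmless if it is nearly orthogonal to each fixed direction. We construct weights with this property.

We prove three results. **(i) An improved rate for every kernel.** Signed response-free weights replace $n$ by $n\log n$ in the term involving $B$, at an additive cost $n^{-1/2+\gamma}$ for any fixed $\gamma>0$. This is the main result, and it bounds the total error, including random fluctuation. **(ii) Matching lower bounds.** For sufficiently rich kernels and polynomially large $B$, this rate is optimal, while the old rate cannot be improved by nonnegative weights. **(iii) An exact Hölder rate.** Below smoothness $d/2$, we determine the minimax rate, including its logarithm, with no condition on the source covariate law.

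Logarithmic gains of this kind are known for discrete covariates, where the problem splits into separate cells (Zeng et al., 2024; Tan & Syrgkanis, 2026). A general kernel has no such decomposition. Appendix A discusses this work and the origins of our tools.

## 2 SETUP AND CALIBRATION TARGET

### 2.1 COVARIATE SHIFT AND THE SCORE MODEL

The score function is fixed. We observe iid source pairs $(X_i,S_i)_{i\le n}$ with covariate law $P$, and independent iid target covariates $Z_1,\dots,Z_m$ with law $Q$. Both populations share the conditional score probabilities $h_s(x)=\Pr(S\le s\mid X=x)$. The target score CDF is $F(s)=\int h_s\,dQ$.

Throughout, $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a measurable map $\phi$ into a separable Hilbert space $\mathbb H$, with $\|\phi(x)\|\le1$.

**Assumption 1.**

1. *The ratio $r=dQ/dP$ exists and satisfies $r\le R$.*
2. *For each $s$, some $v_s\in\mathbb H$ satisfies $\|v_s\|\le B$ and $|h_s-\langle v_s,\phi\rangle|\le\varepsilon$, $P$-almost everywhere.*
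3. *The source score CDF is continuous.*

Part 2 is the kernel case of the approximation condition in Anonymous (2027). Parts 1 and 3 make $F$ continuous.

### 2.2 CALIBRATION ERROR

A *threshold rule* is any possibly randomized function $\widehat q$ of the data. Its prediction set has target coverage $F(\widehat q)$ conditional on the data. At level $\tau\in(0,1)$, its coverage error is $|F(\widehat q)-\tau|$.

Weights $\pi\in\mathbb R^n$ are *response-free* if they depend on the data only through the covariates. Let $\widehat F_\pi(s)$ be $\sum_i\pi_i\mathbf 1\{S_i\le s\}$, truncated to $[0,1]$. Set $\widehat q_\tau=\inf\{s:\widehat F_\pi(s)\ge\tau\}$, with $\inf\emptyset=\infty$. Then $\widehat F_\pi<\tau$ to the left of $\widehat q_\tau$, and $\widehat F_\pi(\widehat q_\tau)\ge\tau$ if $\widehat q_\tau$ is finite. Continuity of $F$ therefore gives, even for signed weights,

$$\sup_{0<\tau<1}|F(\widehat q_\tau)-\tau|\le\|\widehat F_\pi-F\|_\infty. \tag{1}$$

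## 3 SCREENED POLYNOMIAL BALANCING

Fix $\gamma\in(0,1/2)$, assume $m\ge n$, and set

$$N=\Big\lfloor\frac{n}{12\log n}\Big\rfloor,\quad J=\Big\lfloor\frac{\gamma\log_2n}{11}\Big\rfloor,\quad D=\Big\lfloor\frac J{22}\Big\rfloor,\quad \theta=2^{-8},\quad M_t=2^J8^t.$$

We take $n$ large enough that $D\ge1$. The first $n_0=\lceil n/2\rceil$ source observations form a pilot sample. From the remaining data, form disjoint batches $(X_{t,i},Z_{t,i})_{i\le N}$ for $t=0,\dots,J$.

### 3.1 THE RESIDUAL KERNEL

The pilot shrinks directions that the source sample already represents well:

$$\mathsf A=\sum_{i\le n_0}\phi(X_i)\otimes\phi(X_i),\qquad \psi=(I+\mathsf A)^{-1/2}\phi,\qquad \kappa(x,y)=\langle\psi(x),\psi(y)\rangle.$$

With high probability, the operator $Tg=N\int\kappa(\cdot,y)g(y)\,dP(y)$ satisfies $0\preceq T\preceq I$ on $L^2(P)$.

Define a degree-$D$ polynomial and its coefficients by

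$$p(\sin^2\vartheta)=\frac{\sin\{(2D+1)\vartheta\}}{(2D+1)\sin\vartheta},\qquad p(z)=1-\sum_{j=0}^{D-1}c_jz^{j+1}. \tag{2}$$

The ideal weight function $\sum_jc_jT^{j+1}r$ leaves the residual $p(T)r$, whose $\kappa$-imbalance is $O(1/(D\sqrt N))=O((n\log n)^{-1/2})$.

### 3.2 SCREENED POWERS

Independent batches give unbiased estimates of $T^{j+1}r$. However, the coefficients $c_j$ can be exponentially large in $D$, and $T^{j+1}r$ can concentrate on a few rarely observed covariates. Whether those covariates are sampled can then dominate the error. Removing them changes $T$, which can create new influential covariates.

We therefore update all the powers and the retained set together. Let $\mathbf e_0=(1,0,\dots,0)\in\mathbb R^D$ and $\mathsf S(z_0,\dots,z_{D-1})=\theta(0,z_0,\dots,z_{D-2})$. Start from $\mathbf f_0=0$, with $A_0$ the whole covariate space. For $0\le t<J$, set

$$\begin{aligned}\mathbf f_{t+1}(x)&=\mathbf e_0\sum_{i\le N}\kappa(x,Z_{t,i})+\mathsf S\sum_{i\le N}\kappa(x,X_{t,i})\,(\mathbf 1_{A_t}\mathbf f_t)(X_{t,i}),\\ A_{t+1}&=\{x\in A_t:|\mathbf f_{t+1}(x)|\le M_{t+1}\},\end{aligned} \tag{3}$$

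where $|\cdot|$ is the Euclidean norm.

### 3.3 CALIBRATION WEIGHTS

**Algorithm 1** Screened polynomial balancing

1. Compute $\kappa$ from the pilot covariates and run (3).
2. With $\mathbf c=(c_j\theta^{-j})_{j<D}$, set $w=\mathbf 1_{A_J}\,\mathbf c^\top\mathbf f_J$.
3. Form the signed residual measure $\widehat\nu=N^{-1}\sum_{i\le N}\{\delta_{Z_{J,i}}-w(X_{J,i})\delta_{X_{J,i}}\}$.
4. Give $X_{J,i}$ the weight $w(X_{J,i})/N$, and each pilot point $X_i$ the weight $\int\kappa(X_i,\cdot)\,d\widehat\nu$. All other weights are zero.
5. Return $\widehat F_\pi$ and $\widehat q_\tau$.

The weights are response-free and need not sum to one. They require polynomially many kernel evaluations and arithmetic operations, and no knowledge of $B$, $\varepsilon$ or $R$.

## 4 COVERAGE ANALYSIS

### 4.1 AN UPPER BOUND FOR EVERY KERNEL

**Theorem 1.** *Fix $R\ge1$ and $\gamma\in(0,1/2)$. There are $C$ and $n_*$, depending only on $(R,\gamma)$, with the following property. For $m\ge n\ge n_*$, every kernel as in Section 2.1, and every law satisfying Assumption 1, Algorithm 1 has*

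$$E\|\widehat F_\pi-F\|_\infty\le C\Big\{\varepsilon+\frac{B}{\sqrt{n\log n}}+n^{-1/2+\gamma}\Big\}.$$

*By (1), the same bound holds for $E\sup_\tau|F(\widehat q_\tau)-\tau|$.*

The proof, in Appendix B, shows that the effect of screening decays geometrically across rounds. The final iterate is then the vector of population powers on the *realized* set $A_J$, plus noise that is small in every fixed direction, plus a remainder that is small in norm.

### 4.2 LOWER BOUNDS

Say that $k$ *separates $K$ cells* if some points $x_0,\dots,x_K$ have Gram matrix at least $(I+\mathbf 1\mathbf 1^\top)/4$ in the semidefinite order.

The Gaussian, product-Laplace and Matérn kernels have this property at every bandwidth in dimension $d>K$: scale the coordinate vectors so that the off-diagonal entries equal $1/2$. On the circle, it holds for the equal mixture of a sufficiently narrow and a sufficiently wide Gaussian kernel.

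**Theorem 2.** *Fix $R>1$ and $\tau\in(0,1)$. There are $c>0$ and $n_*$, depending only on $(R,\tau)$, such that the following hold for $n\ge n_*$, $B\ge3$, $\varepsilon\ge0$ and every $m$.*

*(i) Suppose that $k$ separates $\lfloor n\log n\rfloor$ cells. For every threshold rule, some law satisfying Assumption 1 has*

$$E|F(\widehat q)-\tau|\ge c\min\Big\{1,\ \varepsilon+\frac B{\sqrt{n\log n}}\Big\}.$$

*The same lower bound applies to $E\|\widehat F-F\|_\infty$ for every estimator $\widehat F$.*

*(ii) Suppose that $k$ separates $n$ cells. For every choice of response-free nonnegative weights summing to one, some law satisfying Assumption 1 has*

$$\Pr\Big[F(\widehat q_\tau)\le\tau-c\min\Big\{1,\ \varepsilon+\frac B{\sqrt n}\Big\}\Big]\ge c.$$

Part (ii) covers the procedure of Anonymous (2027) with any discrepancy, bandwidth, penalty, cap and response-free validation rule.

**Corollary 1.** *Fix $R>1$, $\tau\in(0,1)$ and $\gamma_0>0$. Suppose that $m\ge n$, $B\ge n^{\gamma_0}$, and $k$ separates $\lfloor n\log n\rfloor$ cells. For large $n$, the minimax expected coverage error and the minimax expected uniform CDF error under Assumption 1 both have order*

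$$\min\{1,\ \varepsilon+B/\sqrt{n\log n}\}.$$

This follows from Theorem 2(i) and Theorem 1 with $\gamma=\min(\gamma_0/2,1/4)$. For example, take $\varepsilon=0$ and $B=\sqrt n$. Every rule in Theorem 2(ii) then undercovers by a constant, with constant probability, on some law. Algorithm 1 has expected error $O(1/\sqrt{\log n})$ on all of them.

### 4.3 HÖLDER SCORE PROBABILITIES

Polynomially large $B$ also arises in fixed smoothness classes.

**Corollary 2.** *Fix $d$, $0<\beta<d/2$, $R>1$ and $\tau\in(0,1)$, and let $m\ge n$. Let covariates lie in $[0,1]^d$, with $P$ otherwise unrestricted. Replace part 2 of Assumption 1 by $\sup_s\|h_s\|_{C^\beta}\le2$. Then both minimax errors in Corollary 1 have order $(n\log n)^{-\beta/d}$, attained by signed response-free weights. Response-free nonnegative weights summing to one have worst-case expected error at least of order $n^{-\beta/d}$.*

## 5 DISCUSSION

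For polynomially large $B$, the rate $\varepsilon+B/\sqrt n$ is the right worst-case rate for nonnegative balancing. It can be improved by exactly a factor $\sqrt{\log n}$ in its second term. The improvement needs no response information, so response-free weighting remains minimax optimal once negative weights are allowed.

**Limitations and future work.** The constants and $n_*$ are far too large for practical use. We do not determine the minimax rate when $B=n^{o(1)}$ and $\varepsilon=0$, when $m\ll n$, or when the ratio is unbounded. Kernels that fail the separation condition may allow faster rates. The lower bounds concern single thresholds and coverage conditional on the data. They do not address covariate-dependent thresholds or coverage averaged over calibration samples.

## AI USE STATEMENT

An AI system wrote this manuscript, including its proofs. The proofs have not been independently verified.

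## REFERENCES

D. Adil and J. Błasiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.

Anonymous. Distributional balancing weights for conformal calibration under covariate shift. ICLR submission, 2027.

T. B. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89, 2021.

H. Brakhage. On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, 1987.

U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 27, 2005.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

D. Hsu, S. M. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

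J. Huang, A. J. Smola, A. Gretton, K. M. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. *NeurIPS 19*, 2007.

R. Isaev, A. Conrad, D. Belomestny, E. Moulines, and S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929, 2026.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2015.

N. Kallus. Generalized optimal matching methods for causal inference. *JMLR*, 21, 2020.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

S. Laghuvarapu, R. Deb, and J. Sun. KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. *UAI*, 2026.

M. Pournaderi. Sketched calibration for conformal prediction under covariate shift. arXiv:2610.09208, 2026.

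J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

Y. Yu and C. Szepesvári. Analysis of kernel mean matching under covariate shift. *ICML*, 2012.

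Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A RELATED BALANCING AND ESTIMATION METHODS

**Kernel balancing and calibration.** The $B/\sqrt n$ guarantee for a target mean appears in Yu & Szepesvári (2012); see also Adil & Błasiok (2025). Laghuvarapu et al. (2026) and Anonymous (2027) extend imbalance bounds to score CDFs. The optimality theories of Kallus (2020) and Armstrong & Kolesár (2021) condition on the covariates. There the worst-case function may depend on the realized imbalance, which excludes the cancellation used here. For a known ratio, Isaev et al. (2026) and Pournaderi (2026) give minimax calibration rates of order $n^{-1/2}$.

**Discrete covariates.** The closest results concern average treatment effects with $K$ categories. Zeng et al. (2024) prove a lower bound of order $K/(n\log n)$, and Tan & Syrgkanis (2026) report a matching estimator. That estimator separates frequent from rare cells and uses polynomial approximation on the rare ones, following Jiao et al. (2015) and Wu & Yang (2016). Our Theorem 2(i) adapts the moment-matching method of these papers. To our knowledge, the upper bound for arbitrary kernels is new.

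**Tools.** Estimating polynomials of an unknown covariance operator appears in Robins et al. (2008) and Kong & Valiant (2018). Polynomial (2) is classical in semi-iterative regularization (Brakhage, 1987). The pilot weights are a ridge-regression augmentation; compare Hirshberg & Wager (2021). Screening resembles the deletion of high-degree vertices from sparse random graphs (Feige & Ofek, 2005). The new ingredient is recursion (3) with its stabilization bound, Lemma 3.

## B PROOF OF THEOREM 1

### B.1 THE PILOT EVENT

Let $\mathcal E$ be the event $N\int\psi\otimes\psi\,dP\preceq I$.

**Lemma 1.** *For large $n$, $\Pr(\mathcal E^c)\le1/n$.*

*Proof.* We use the trace device of Hsu et al. (2012). Put $\Sigma=\int\phi\otimes\phi\,dP$, $u=3\log n$ and $H=u(N\Sigma-\mathsf A)$. On $\mathcal E^c$, the operator $H$ has an eigenvalue above $u$.

First let $\mathbb H$ be finite-dimensional. For fixed self-adjoint $H_0$ and random self-adjoint $Y$, Tropp (2012, Corollary 3.3) gives

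$$E\operatorname{tr}e^{H_0+Y}\le\operatorname{tr}e^{H_0+\log Ee^Y}.$$

Convexity and $\|\phi\|\le1$ give $\log Ee^{-u\phi\otimes\phi}\preceq-(1-e^{-u})\Sigma$. Since $uN\le n_0(1-e^{-u})$, applying the inequality $n_0$ times yields $E\operatorname{tr}e^H\le\operatorname{tr}I$. Hence $E\operatorname{tr}(e^H-I-H)\le un$, and

$$\Pr(\mathcal E^c)\le\frac{un}{e^u-1-u}\le\frac1n.$$

In general, project onto increasing finite-dimensional subspaces with dense union. The corresponding failure events increase to $\mathcal E^c$. □

In Sections B.2–B.4, we condition on pilot covariates in $\mathcal E$. Then $0\preceq T\preceq I$, and

$$\Big\|\int g\psi\,dP\Big\|^2=N^{-1}\langle g,Tg\rangle_P. \tag{4}$$

The subscript $P$ denotes the $L^2(P)$ inner product or norm. For random functions, write $\|g\|_a=(E\int|g|^a\,dP)^{1/a}$. Constants $C$ depend only on $(R,\gamma)$.

### B.2 SAMPLING NOISE

Write $T_tg=T(\mathbf 1_{A_t}g)$. It acts coordinatewise and commutes with $\mathsf S$. For $0\le u<t\le J$, define

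$$\zeta_u=\mathbf f_{u+1}-(Tr)\mathbf e_0-\mathsf ST_u\mathbf f_u,\qquad \xi_{t,u}=(\mathsf ST_u)^{t-u-1}\zeta_u.$$

Given the batches before $u$, the set $A_u$ and the function $\mathbf f_u$ are fixed, and $\zeta_u$ is centered. Thus $\xi_{t,u}$ propagates the noise of batch $u$ with an operator that does not depend on that batch.

**Lemma 2.** *Put $\ell=t-u-1$. For every nonrandom $g\in L^2(P)$,*

$$\|\xi_{t,u}\|_4\le3\theta^\ell\big(\sqrt R+\theta\|\mathbf 1_{A_u}\mathbf f_u\|_4\big), \tag{5}$$

$$E\Big|\int_{A_u}g\,\xi_{t,u}\,dP\Big|^2\le\theta^{2\ell}\,\frac{R+M_u^2}{N}\,\|g\|_P^2. \tag{6}$$

*Proof.* Condition on the earlier batches. Put $\mathbf f=\mathbf 1_{A_u}\mathbf f_u$ and $\Gamma=N\int_{A_u}\psi\otimes\psi\,dP\preceq I$. The symmetric kernel $\kappa_\ell(x,y)=\langle\psi(x),\Gamma^\ell\psi(y)\rangle$ satisfies

$$T_u^\ell\kappa(\cdot,y)=\kappa_\ell(\cdot,y),\qquad|\kappa_\ell|\le1,\qquad N\int\kappa_\ell(x,y)^2\,dP(y)\le1.$$

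Therefore $\xi_{t,u}(x)=\mathsf S^\ell\{U_1(x)\mathbf e_0+\mathsf SU_2(x)\}$, where $U_1(x)$ and $U_2(x)$ are the centered versions of

$$\sum_i\kappa_\ell(x,Z_{u,i})\qquad\text{and}\qquad\sum_i\kappa_\ell(x,X_{u,i})\mathbf f(X_{u,i}).$$

Independent centered vectors satisfy $E|\sum\eta_i|^4\le3(\sum E|\eta_i|^2)^2+\sum E|\eta_i|^4$. Centering increases a fourth moment by at most a factor 16. Hence $E|U_1(x)|^4\le3R^2+16R\le19R^2$. By Cauchy–Schwarz,

$$E|U_2(x)|^4\le3\Big(N\int\kappa_\ell^2|\mathbf f|^2dP\Big)^2+16N\int\kappa_\ell^4|\mathbf f|^4dP\le19N\int\kappa_\ell(x,y)^2|\mathbf f(y)|^4dP(y).$$

Integrating over $x$ bounds the right side by $19\int|\mathbf f|^4dP$. Averaging over the earlier batches proves (5).

For (6), let $V=T_u^{\ell+1}g$, so that $\|V\|_P\le\|g\|_P$. The integrals $\int_{A_u}gU_1\,dP$ and $\int_{A_u}gU_2\,dP$ are the centered batch averages of $V(Z_{u,i})$ and $(V\mathbf f)(X_{u,i})$. They are conditionally independent. Now use $r\le R$ and $|\mathbf f|\le M_u$. □

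### B.3 STABILIZATION OF THE SCREENING

Let $A=A_J$, and define

$$\mathbf g=(I-\mathsf ST_J)^{-1}(Tr)\mathbf e_0=(\theta^jT_J^jTr)_{j<D}.$$

**Lemma 3.** *We have $\|\mathbf 1_{A^c}\|_2\le4R2^{-J}$ and*

$$\Big\|\mathbf 1_A\mathbf f_J-\mathbf 1_A\mathbf g-\sum_{u<J}\mathbf 1_{A_u}\xi_{J,u}\Big\|_2\le3R2^{-J}.$$

*Proof.* For $0\le t\le J$, put

$$\xi_t=\sum_{u<t}\xi_{t,u},\qquad\mathbf y_t=\mathbf f_t-\xi_t,\qquad\mathbf d_t=\sum_{u<t}\mathbf 1_{A_u\setminus A_t}\xi_{t,u}.$$

These definitions give

$$\mathbf 1_{A_t}\mathbf f_t-\sum_{u<t}\mathbf 1_{A_u}\xi_{t,u}=\mathbf 1_{A_t}\mathbf y_t-\mathbf d_t. \tag{7}$$

Since $\xi_{t+1}=\zeta_t+\sum_{u<t}\mathsf ST_u\xi_{t,u}$, it follows that for $t<J$,

$$\mathbf y_{t+1}=(Tr)\mathbf e_0+\mathsf ST(\mathbf 1_{A_t}\mathbf y_t-\mathbf d_t). \tag{8}$$

Use (8) to define $\mathbf y_{J+1}$ as well. Set $\Lambda=(32R2^J)^{1/2}$, $a_0=0$, and

$$a_t=\big\|\mathbf 1_{A_{t-1}}\min(|\mathbf f_t|,M_t)\big\|_4,\qquad\delta_t=\|\mathbf y_t-\mathbf y_{t-1}\|_2.$$

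The screening rule implies

$$\|\mathbf 1_{A_t}\mathbf f_t\|_4\le a_t,\qquad\|\mathbf 1_{A_{t-1}\setminus A_t}\|_4\le a_t/M_t.$$

We prove by induction that

$$a_t\le\Lambda2^t\quad(t\le J),\qquad\delta_t\le2R2^{-t}\quad(1\le t\le J+1). \tag{9}$$

Initially, $a_0=0$ and $\delta_1=\|Tr\|_P\le R$. Let $1\le t\le J$, and assume the bounds for $a_0,\dots,a_{t-1}$ and $\delta_t$.

*Bound on $a_t$.* Since $J\ge11$, we have $\sqrt R\le\theta\Lambda$. For $u<t'\le t$, (5) gives

$$\|\xi_{t',u}\|_4\le6\Lambda\theta^{t'-u}2^u,\qquad\|\xi_{t'}\|_4\le6\theta\Lambda2^{t'}. \tag{10}$$

Write $\mathbf f_t=(\mathbf f_{t-1}+\xi_t-\xi_{t-1})+(\mathbf y_t-\mathbf y_{t-1})$. Using $\min(x+y,M)\le x+\sqrt{My}$ for $x,y\ge0$, we obtain

$$a_t\le a_{t-1}+\|\xi_t\|_4+\|\xi_{t-1}\|_4+\sqrt{M_t\delta_t}\le\Lambda2^t\big(\tfrac12+9\theta+\tfrac14\big)\le\Lambda2^t.$$

*Bound on the screened sets.* For $u<t'\le t$, it follows that

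$$\|\mathbf 1_{A_{t'-1}\setminus A_{t'}}\|_4\le\Lambda2^{-J}4^{-t'},\qquad\|\mathbf 1_{A_u\setminus A_{t'}}\|_4\le\tfrac13\Lambda2^{-J}4^{-u}. \tag{11}$$

Hölder's inequality, which needs no independence, combines (10) and (11) to give

$$\|\mathbf d_{t'}\|_2\le64R\sum_{u<t'}\theta^{t'-u}2^{-u}\le256\theta R2^{-t'}=R2^{-t'}. \tag{12}$$

*Bound on $\delta_{t+1}$.* Subtracting consecutive instances of (8) gives

$$\mathbf y_{t+1}-\mathbf y_t=\mathsf ST\big\{\mathbf 1_{A_t}(\mathbf y_t-\mathbf y_{t-1})-\mathbf 1_{A_{t-1}\setminus A_t}\mathbf y_{t-1}-\mathbf d_t+\mathbf d_{t-1}\big\}.$$

We have $\|\mathbf 1_{A_{t-1}}\mathbf y_{t-1}\|_4\le a_{t-1}+\|\xi_{t-1}\|_4\le\Lambda2^t$. By (11) and Hölder's inequality, the second term in braces has $\|\cdot\|_2$ norm at most $32R2^{-t}$. Therefore

$$\delta_{t+1}\le\theta(2+32+1+2)R2^{-t}\le R2^{-t}.$$

This proves (9).

Finally, (8) gives $(I-\mathsf ST_J)(\mathbf y_J-\mathbf g)=\mathbf y_J-\mathbf y_{J+1}-\mathsf ST\mathbf d_J$. Since $\mathsf ST_J$ has norm at most $\theta$, we get $\|\mathbf y_J-\mathbf g\|_2\le2R2^{-J}$. Together with (7) and (12), this proves the second claim. The first follows from (11) with $u=0$, because $\|\mathbf 1_{A^c}\|_2=\|\mathbf 1_{A^c}\|_4^2$. □

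### B.4 THE WEIGHT FUNCTION

**Lemma 4.** *Put $W=2^{5J}$. Then $|w|\le W$, and $r-w=\rho_1+\rho_2+\rho_3$, where:*

1. *Almost surely, $\|\rho_1\|_P\le\sqrt R$ and $\|\int\rho_1\psi\,dP\|\le\sqrt{R/N}/(2D+1)$.*
2. *For every nonrandom $g\in L^2(P)$, $E\langle\rho_2,g\rangle_P^2\le CW^2\|g\|_P^2/N$.*
3. *$\|\rho_3\|_2\le C2^{-J/2}$.*

*Proof.* On $[0,1]$, definition (2) gives $|p(z)|\le1$ and $\sqrt z\,|p(z)|\le1/(2D+1)$. All $D$ roots of $p$ are positive, so $1+\sum_j|c_j|=p(-1)$. The identity $p(\sin^2\vartheta)=(2D+1)^{-1}\sum_{|j|\le D}e^{2\mathrm ij\vartheta}$, evaluated at $e^{2\mathrm i\vartheta}=3+2\sqrt2$, gives $p(-1)\le6^D$. Hence

$$|\mathbf c|\le(6/\theta)^D\le2^{J/2},\qquad|w|\le2^{J/2}M_J\le W.$$

Let $\overline T=\mathbf 1_AT\mathbf 1_A$, a positive contraction. Splitting $r$ over $A$ and $A^c$ gives

$$\mathbf 1_A\mathbf c^\top\mathbf g=\sum_jc_j\overline T^j\mathbf 1_ATr=\{I-p(\overline T)\}(\mathbf 1_Ar)+\sum_jc_j\overline T^j\mathbf 1_AT(\mathbf 1_{A^c}r).$$

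Take

$$\rho_1=p(\overline T)(\mathbf 1_Ar),\qquad\rho_2=-\sum_{u<J}\mathbf 1_{A_u}\mathbf c^\top\xi_{J,u}.$$

The function $\rho_1$ vanishes off $A$, and $\|r\|_P^2\le R$. Claim 1 follows from (4) and the spectral theorem. Claim 2 follows by summing the square roots of (6). By Lemma 3, the remainder satisfies

$$\|\rho_3\|_2\le3R2^{-J}|\mathbf c|+6^DR\|\mathbf 1_{A^c}\|_2\le C2^{-J/2}.\qquad\square$$

### B.5 THE SCORE DISTRIBUTION

The event $\mathcal E^c$ contributes at most $1/n$ to the expected error. On $\mathcal E$, we may ignore the truncation of $\widehat F_\pi$, which can only reduce the error.

*Size of the weights.* The pilot features satisfy $\sum_{i\le n_0}\psi(X_i)\otimes\psi(X_i)\preceq I$. The pilot weights therefore have Euclidean norm at most $\|\int\psi\,d\widehat\nu\|$. Given $w$, the vector $\int\psi\,d\widehat\nu$ has mean $\int(r-w)\psi\,dP$ and variance at most $(1+W^2)/N$. By (4),

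$$E\big[\mathbf 1_{\mathcal E}|\pi|^2\big]\le CW^2/N. \tag{13}$$

*Error decomposition.* Define $h_s^\perp=h_s-\sum_{i\le n_0}h_s(X_i)\kappa(X_i,\cdot)$. Let $\widehat Q$ be the empirical law of the last target batch. By construction,

$$\widehat F_\pi(s)-F(s)=\sum_i\pi_i\big[\mathbf 1\{S_i\le s\}-h_s(X_i)\big]+\int h_s\,d(\widehat Q-Q)-\int h_s^\perp\,d\widehat\nu. \tag{14}$$

With $e_s=h_s-\langle v_s,\phi\rangle$, direct substitution gives

$$h_s^\perp=e_s+\langle v_s',\psi\rangle,\qquad v_s'=(I+\mathsf A)^{-1/2}v_s-\sum_{i\le n_0}e_s(X_i)\psi(X_i).$$

Thus $\|v_s'\|\le B':=B+\varepsilon\sqrt n$ almost surely. On $\mathcal E$, also $\|h_s^\perp\|_P\le\sigma:=\varepsilon+B'/\sqrt N$.

*A finite grid.* Let $G=\lceil N2^{-11J}\rceil$. Choose $G-1$ cutoffs dividing the line into intervals of source score probability $1/G$. Apply Hoeffding's maximal inequality to the first two terms of (14), conditioning on all covariates for the first. Their expected absolute maxima over the grid total at most

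$$CW\sqrt{\log n/N}\le Cn^{-1/2+\gamma}.$$

For the third term, condition on the pilot covariates, which fix $h_s^\perp$. Given $w$, the integral $\int h_s^\perp d\widehat\nu$ has mean $\langle r-w,h_s^\perp\rangle_P$ and variance at most $(R+W^2)\sigma^2/N$.

Now apply Lemma 4. The contributions of $\rho_1$ and $\rho_3$ are bounded simultaneously at all cutoffs by Cauchy–Schwarz. For $\rho_2$ and the last-batch fluctuation, bound the maximum by the root sum of squares. This gives

$$E\max_{\text{grid}}\Big|\int h_s^\perp d\widehat\nu\Big|\le\sqrt R\Big\{\varepsilon+\frac{B'}{(2D+1)\sqrt N}\Big\}+C\sigma\big\{2^{-J/2}+W\sqrt{G/N}\big\}.$$

Here $D\sqrt N\ge C^{-1}\sqrt{n\log n}$ and $W\sqrt{G/N}\le C2^{-J/2}\le Cn^{-\gamma/22}$. Also $\sigma\le C\sqrt{\log n}\,(\varepsilon+B/\sqrt n)$. The right side is therefore at most $C(\varepsilon+B/\sqrt{n\log n})$.

*Between cutoffs.* Let $n_j$ count the source scores in interval $j$. Relative to the left endpoint of that interval, $F$ changes by at most $R/G$, and $\widehat F_\pi$ by at most $|\pi|\sqrt{n_j}$. Both functions vanish at $-\infty$. Since $Ee^{n_j}\le e^{(e-1)n/G}$, we have $E\max_jn_j\le2n/G+\log G$. By (13) and Cauchy–Schwarz, the additional expected error is at most

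$$\frac RG+\frac{CW}{\sqrt N}\sqrt{n/G+\log n}\le C\,\frac{2^{21J/2}\log n}{\sqrt n}\le Cn^{-1/2+\gamma}.$$

Adding these bounds proves Theorem 1. □

## C PROOF OF THEOREM 2

### C.1 CELL MODELS

Take points $x_0,\dots,x_K$, a mass $q$ with $qK\le1$, and numbers $Y_1,\dots,Y_K\ge1$. Define

$$Q=(1-qK)\delta_{x_0}+q\sum_{j=1}^K\delta_{x_j},\qquad P\propto\widetilde P=\delta_{x_0}+q\sum_{j=1}^KY_j\delta_{x_j}.$$

Then $r\le1+q\sum_jY_j$.

Let $f(x_0)=0$ and $|f|\le b\le b_0:=\min(\tau,1-\tau)/4$, and let $\tau_0\in[\tau,\tau+b]$. Given $X=x$, the score is uniform on $(0,1)$ with probability $\tau_0+f(x)$, and uniform on $(1,2)$ otherwise. Thus

$$F(1)=\tau_0+\int f\,dQ,\qquad h_s=\alpha_s+\alpha_s'f\quad\text{for some }\alpha_s,\alpha_s'\in[0,1].$$

Under the separation condition, the function $\alpha+g$ on these points has an interpolant of squared norm at most $4\{\alpha^2+\sum_jg(x_j)^2\}$. For $B\ge3$, we have $4(1+B^2/9)\le B^2$. Shrinking $f$ toward zero by at most $\varepsilon$ therefore shows that part 2 of Assumption 1 holds with

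$$b=\min\{b_0,\ \varepsilon+B/(3\sqrt K)\}.$$

It remains to prove, for any $b\le b_0$, errors of order $b$ using $K\le n\log n$ cells in part (i) and $K\le n$ cells in part (ii).

In both parts $Q$ is fixed, so the target sample is uninformative. We generate the source sample from a Poisson process with covariate intensity $2n\widetilde P$. With probability $1-o(1)$, uniformly in the parameters, it has at least $n$ points. Selecting $n$ of them at random then gives an iid source sample. Under a product prior, the cells of this process are independent.

### C.2 ALL THRESHOLD RULES

Let $L=\lceil2\log n\rceil$ and $\mathcal T=\{1,4,9,\dots,L^2\}\cup\{2,3\}$. For $t\in\mathcal T$, let

$$\nu_t=\prod_{t'\in\mathcal T\setminus\{t\}}\frac{t'}{t'-t}.$$

Lagrange interpolation at zero gives $\sum_t\nu_t=1$ and $\sum_t\nu_tt^j=0$ for $1\le j\le L$. Moreover,

$$|\nu_{j^2}|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.$$

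The weights $\nu_2$ and $\nu_3$ are bounded uniformly in $L$, because $\prod_{j\ge1}|1-t/j^2|$ converges to a positive limit for $t=2,3$. Hence $\sum_tt|\nu_t|\le C_0$ for an absolute constant $C_0$.

Draw $Y=t$ with probability proportional to $|\nu_t|$, and set $V=\operatorname{sign}\nu_Y$. Then

$$1\le Y\le L^2,\qquad EY\le C_0,\qquad EV\ge1/C_0,\qquad E[VY^j]=0\quad(1\le j\le L).$$

Set $q=1/(4e^2nL)$ and $K=\lfloor\eta n\log n\rfloor$. Choose the constant $\eta\in(0,1]$ so that $qKC_0\le(R-1)/10$. The product $qK$ stays bounded away from zero. Define two priors by taking $(Y_j,V_j)$ iid, $\tau_0=\tau$, and $f(x_j)=\pm bV_j$.

Put $\Delta=qKb/(2C_0)$. By Markov's and Chebyshev's inequalities, under each prior,

$$r\le R\quad\text{and}\quad\pm\{F(1)-\tau\}\ge\Delta \tag{15}$$

with probability at least $9/10-o(1)$.

A cell count is Poisson with mean $\lambda Y$, where $\lambda=1/(2e^2L)$. Let $\mu_\pm$ be the score laws for $f=\pm b$. On the event that the count is $\ell$, the two laws of the cell's data differ by

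$$E\big[Ve^{-\lambda Y}(\lambda Y)^\ell/\ell!\big]\,(\mu_+^{\otimes\ell}-\mu_-^{\otimes\ell}).$$

This vanishes for $\ell=0$. Expanding the exponential and using the vanishing moments bounds the total variation distance for one cell by

$$\sum_{\ell\ge1}\big|E[Ve^{-\lambda Y}(\lambda Y)^\ell/\ell!]\big|\le\sum_{j>L}\frac{(2\lambda L^2)^j}{j!}\le\sum_{j>L}e^{-j}\le n^{-2}.$$

The full data laws are therefore at distance $o(1)$, and every rule satisfies

$$\Pr\nolimits_+(\widehat q\ge1)+\Pr\nolimits_-(\widehat q<1)\ge1-o(1).$$

Each of these events, together with (15), forces $|F(\widehat q)-\tau|\ge\Delta$. For large $n$, some admissible law thus has expected error at least $\Delta/3$. For a CDF estimator, use the events $\widehat F(1)\le\tau$ and $\widehat F(1)>\tau$ instead. This proves (i).

### C.3 NONNEGATIVE WEIGHTS

Let $(Y_j,V_j)$ be iid, equal to $(1,-1)$ or $(2,2/3)$ with equal probability. Set $q=1/(8n)$ and $K=\lfloor\eta n\rfloor$, with a constant $\eta\in(0,1]$ such that $2qK\le R-1$. Then every draw has $r\le R$. Put

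$$f(x_j)=bV_j,\qquad\Delta=qKb/24,\qquad\tau_0=\tau+\Delta.$$

Since $EV_j=-1/6$, we have $F(1)\le\tau-\Delta$ with probability $1-o(1)$.

Given a cell count $\ell\ge1$, the posterior odds of $Y_j=2$ are $2^\ell e^{-1/4}\ge3/2$. Thus $V_j$ has nonnegative conditional mean in every observed cell. The weights are nonnegative and response-free, so $U=\sum_i\pi_if(X_i)$ satisfies $EU\ge0$. Since $U\le b$,

$$\Pr(U\ge-\Delta)\ge\frac\Delta{b+\Delta},$$

which is bounded away from zero.

Write $\widehat F_\pi(1)=\tau+\Delta+U+\xi$. Given the parameters, covariates and weights, $\xi$ is a weighted sum of independent centered Bernoulli variables whose success probabilities are bounded away from zero and one. Hence, conditionally, $E\xi^4\le C_\tau(E\xi^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$\Pr(\xi\ge0)\ge\frac{(E|\xi|)^2}{4E\xi^2}\ge\frac{(E\xi^2)^2}{4E\xi^4}\ge\frac1{4C_\tau}.$$

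With probability bounded away from zero, both $\widehat F_\pi(1)\ge\tau$ and $F(1)\le\tau-\Delta$ therefore hold. On that event, $\widehat q_\tau\le1$ and $F(\widehat q_\tau)\le\tau-\Delta$. Some law in the support of the prior attains at least this probability, which proves (ii). □

## D PROOF OF COROLLARY 2

*Upper bound.* Fix $s$. Let $g_j$ be the piecewise Taylor approximation of $h_s$, of degree $\lceil\beta\rceil-1$, on dyadic cubes of side $2^{-j}$, and set $g_{-1}=0$. Then $\|h_s-g_j\|_\infty\le C2^{-j\beta}$.

Let $\phi_j(x)$ have one block for each cube. The block for the cube containing $x$ lists the monomials up to that degree in coordinates rescaled to the unit cube, and the other blocks vanish. Then $\|\phi_j\|\le C$. By equivalence of norms on polynomials,

$$g_j-g_{j-1}=\langle v_j,\phi_j\rangle,\qquad\|v_j\|\le C2^{j(d/2-\beta)}.$$

Put $\eta=(d/2-\beta)/2$, choose $\ell$ with $2^{\ell d}\asymp n\log n$, and define

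$$\phi=c\bigoplus_{j=0}^\ell2^{-(\ell-j)\eta}\phi_j,$$

where the constant $c$ ensures $\|\phi\|\le1$. This map does not depend on $s$. It represents $g_\ell$ with squared norm at most

$$C\sum_{j\le\ell}2^{2(\ell-j)\eta}2^{4j\eta}\le C2^{4\ell\eta}.$$

Assumption 1 therefore holds with $B\le C(n\log n)^{1/2-\beta/d}$ and $\varepsilon\le C(n\log n)^{-\beta/d}$. Apply Theorem 1 with $\gamma<1/2-\beta/d$.

*Lower bounds.* Place $x_0,\dots,x_K$ on a grid with spacing of order $K^{-1/d}$. Extend the cell values $f(x_j)$ by disjoint smooth bumps. For $b=cK^{-\beta/d}$ with small $c$, the extension has $|f|\le b\le b_0$ and $\|f\|_{C^\beta}\le1$, so $\|h_s\|_{C^\beta}\le2$. Section C.2, with $K\asymp n\log n$, gives the minimax lower bound. Section C.3, with $K\asymp n$, gives the bound for nonnegative weights. □
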